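# How Far Optimal Ambiguity Sets Extend Beyond Gaussian Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning often guards against model error by maximizing a low percentile of the posterior return. The Value-at-Risk (VaR) Bellman operator of Lobo et al. bounds this percentile from below. In the Gaussian limit, it coincides with a robust MDP whose ambiguity set is as small as possible. We determine, up to an absolute constant, how far this property extends to finite samples and to skewed, correlated posteriors.

Suppose that the negative log-posterior is $M$-self-concordant with $M\ge1$. In every dimension, VaR is then concave at all levels $\alpha\le 1/(160M^2)$. Consequently an optimal ambiguity set exists, and the Bellman update can be optimized over randomized policies in polynomial time. For $2/M^2<\alpha<1/2$, we construct posteriors in the same class with no optimal ambiguity set, and we prove that the randomized update is NP-hard. The main tool is a Prékopa-type theorem: an inequality implied by self-concordance survives marginalization with no loss in its constant.

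## 1 Introduction

A policy learned from a fixed batch of data inherits the errors of the estimated transition model. The *percentile criterion* [2] addresses this risk by maximizing a return that is achieved with high posterior probability. The criterion is intractable in general, so it is commonly replaced by a robust MDP built on Bayesian credible regions [3, 4].

Lobo, Cousins, Zick and Petrik [1] instead apply VaR at level $\alpha=\delta/S$ inside each Bellman update. At a finite sample size, their operator corresponds to ambiguity sets that change with the value function. A single set, much smaller than a credible region, emerges in the limit where the posterior becomes Gaussian [1, Proposition 4.1 and Theorems 4.2–4.3].

What the limit provides is concavity of VaR in the vector of payoffs. Concavity decides whether an optimal ambiguity set exists. It also makes it tractable to randomize over actions, which can shrink the safety margin of [1] by a factor of $\sqrt A$ with $A$ actions. However, a posterior with many parameters and little data can be far from Gaussian.

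**Our Contributions.** We study two questions: (a) *At which levels does an optimal ambiguity set exist for a non-Gaussian posterior?* (b) *At which levels can the VaR update be optimized over randomized policies?*

For self-concordant posteriors, both questions have the same threshold, of order $1/M^2$. It does not depend on the number of states, parameters or observations. Section 3 proves the positive half for a larger class, which is closed under products and marginalization and requires no symmetry, independence or conjugacy. Section 4 proves matching geometric and computational lower bounds. For posteriors with condition number $\chi$, we also show that the threshold for concavity has order $1/\sqrt\chi$.

### 1.1 Related Work

The closest work besides [1] is that of Gupta [5]. He connects smallest Bayesian ambiguity sets to convexity properties of the posterior VaR and notes that such sets need not exist at a finite sample size. He then constructs sets within a constant factor of the asymptotic optimum. Recent work develops the quantile Bellman recursion for Dirichlet posteriors and deterministic policies [6], and shows that the static VaR objective has no exact dynamic program over states [7]. The classical hardness proofs for percentile optimization use discrete distributions [2, 8]. Ours uses smooth log-concave densities and works at every fixed level above the threshold.

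Concavity of VaR amounts to convexity of linear chance constraints and, in geometry, to the existence of Dupin's floating body [9]. It holds for *centrally symmetric* log-concave laws, by the theorem of Meyer and Reisner [10] and its extensions [11, 12]. For smooth asymmetric convex bodies, it holds below a level that depends on the body (see [9]). We replace symmetry by self-concordance and obtain a level that is uniform over all dimensions.

Our proofs borrow several ideas. The link between such convexity questions and moments of sections appears in [10, 13]. We also use the transport proof of the Prékopa–Leindler inequality [14], F. Riesz's rising-sun construction, and the Motzkin–Straus theorem [15]. The new step is to run the transport *backwards*, where it need not be injective, and to charge the lost mass to its forward cost.

## 2 Preliminaries

Consider an MDP with $S$ states, $A$ actions, known reward vectors $r_{s,a}\in\mathbb R^S$ and discount factor $\gamma<1$. The transition probabilities are $\tilde p_{s,a}=p_{s,a}(\tilde\theta)\in\Delta^S$. Here each $p_{s,a}$ is a known affine map and $\tilde\theta\in\mathbb R^d$ follows the posterior. This covers tabular models as well as linear mixture models, in which all rows may be correlated. For a value function $v$, write $w_{s,a}=r_{s,a}+\gamma v$.

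**Percentile Criterion.** For $\alpha\in(0,1/2)$, let
$$\mathrm{VaR}_\alpha[X]=\sup\{t:\Pr[X\ge t]\ge1-\alpha\}.$$
The percentile criterion maximizes $\mathrm{VaR}_\delta$ of the expected discounted return. The operator of [1] is
$$(\mathcal Tv)_s=\max_a\mathrm{VaR}_\alpha[\tilde p_{s,a}^\top w_{s,a}].$$
When $\alpha=\delta/S$, its fixed point $\hat v$ is a lower bound on the value of its greedy policy with probability at least $1-\delta$.

**Optimal Ambiguity Sets.** A nonempty closed convex set $\mathcal P\subseteq\Delta^S$ is *safe* for $\tilde p$ if
$$\min_{p\in\mathcal P}p^\top w\le\mathrm{VaR}_\alpha[\tilde p^\top w]\qquad\text{for all }w\in\mathbb R^S.$$
Every closed convex $(1-\alpha)$-credible region is safe. A safe set is *optimal* if it lies inside every safe set. The following criterion is essentially Gupta's [5].

**Lemma 2.1 (Existence).** *An optimal set exists if and only if $w\mapsto\mathrm{VaR}_\alpha[\tilde p^\top w]$ is concave. In that case, it is the unique safe set attaining equality above for every $w$.*

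**Randomized Updates.** The greedy policy of $\mathcal T$ is deterministic. Moving the randomization inside the quantile gives
$$(\mathcal T^{\rm R}v)_s=\max_{\mu\in\Delta^A}\mathrm{VaR}_\alpha\Big[\sum_a\mu_a\,\tilde p_{s,a}^\top w_{s,a}\Big].\tag{1}$$

**Lemma 2.2 (Validity).** *The operator $\mathcal T^{\rm R}$ is a monotone $\gamma$-contraction, and its fixed point satisfies $v^{\rm R}\succeq\hat v$. If $\alpha=\delta/S$, then with probability at least $1-\delta$ its greedy policy has value at least $v^{\rm R}$ in every state.*

**Example 2.3.** In the initial state, action $a$ earns reward 1 with probability $\tilde\theta_a$ and reward 0 otherwise. The two outcomes lead to two absorbing states with no reward. Let the $\tilde\theta_a$ be independent $\mathrm{Beta}(n,n)$ variables with standard deviation $\sigma$, and let $z$ be the standard normal $(1-\alpha)$-quantile.

As $n\to\infty$, the operator $\mathcal T$ certifies the return $\frac12-(z+o(1))\sigma$. Taking $\mu$ uniform in (1) certifies $\frac12-(z+o(1))\sigma/\sqrt A$ with the same confidence.

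## 3 Extendable Posteriors

Let $p:\mathbb R^d\to[0,\infty)$ be continuous and log-concave. For $p(x),p(x+h)>0$ and $\lambda>0$, define
$$D_p(x,h)=\partial_h\log p(x)-\log\frac{p(x+h)}{p(x)},\qquad R_p(x,h,\lambda)=\frac{p(x-\lambda h)\,p(x+h)^\lambda}{p(x)^{1+\lambda}},$$
where $\partial_h$ is the one-sided directional derivative. The quantity $D_p$ is the Bregman divergence of $-\log p$. The quantity $R_p$ compares $p(x-\lambda h)$ with its log-linear extrapolation from $x$ and $x+h$. Log-concavity gives $0\le D_p<\infty$ and $0\le R_p\le1$.

**Definition 3.1 (Extendability).** For $K\ge2$, a continuous log-concave function $p$ is *$K$-extendable* if
$$R_p(x,h,\lambda)\ge1-K\lambda\,D_p(x,h)$$
whenever $p(x),p(x+h)>0$ and $0<\lambda\le1/(2K)$.

Informally, if $p$ is nearly log-linear along a segment, it cannot collapse just behind that segment. The condition weakens as $K$ grows.

A convex $C^3$ function $V$ on an open convex domain is *$M$-self-concordant* if it tends to $+\infty$ at the boundary and
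$$|\nabla^3V[h,h,h]|\le2M(\nabla^2V[h,h])^{3/2}\qquad\text{for all }h.$$
We set $e^{-V}=0$ outside the domain. For affine $\ell$, the function $-c\log\ell$ is $c^{-1/2}$-self-concordant. Sums of $M$-self-concordant functions are $M$-self-concordant [16].

A $C^1$ function $V$ on $\mathbb R^d$ has *condition number $\chi\ge1$* if, for some positive definite $H$, both $V-\frac12x^\top Hx$ and $\frac\chi2x^\top Hx-V$ are convex.

**Proposition 3.2 (Examples and Closure).**

1. *If $V$ is $M$-self-concordant with $M\ge1$, then $e^{-V}$ is $2M^2$-extendable.*
2. *If $V$ has condition number $\chi$, then $e^{-V}$ is $2\sqrt\chi$-extendable.*
3. *Products, positive multiples, and compositions with affine maps preserve $K$-extendability.*

The likelihood of one transition is the positive part of an affine function of $\theta$, so it is 2-extendable. This remains true when the next state is seen only through aggregation or a known noisy channel. Therefore, a $K$-extendable prior gives a $K$-extendable posterior for every batch of data. For instance, $K=2$ for any prior proportional to a product of positive parts of affine functions and Gaussian factors.

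**Theorem 3.3 (Marginals).** *Every marginal of a $K$-extendable probability density is $K$-extendable.*

Theorem 3.3 loses nothing in the constant, so any number of parameters can be integrated out. This reduces concavity of VaR to a problem in the plane and leads to the main positive result.

**Theorem 3.4 (Concavity).** *Suppose that $\tilde\theta\in\mathbb R^d$ has a $K$-extendable density and $\alpha\le1/(80K)$. Then $x\mapsto\mathrm{VaR}_\alpha[x^\top\tilde\theta]$ is concave on $\mathbb R^d$.*

For the level $\alpha=\delta/S$ used in [1], the hypothesis reads $S\ge80K\delta$. With $K=2$ and $\delta=0.05$, it holds for every MDP with at least eight states.

### 3.1 Consequences for Dynamic Programming

**Proposition 3.5 (Optimal Sets and Tractable Updates).** *Under the hypotheses of Theorem 3.4, there is a compact convex set $\Theta_\alpha\subset\mathbb R^d$, depending only on the posterior and $\alpha$, with the following properties.*

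1. *For each $(s,a)$, the set $p_{s,a}(\Theta_\alpha)$ is the optimal ambiguity set.*
2. *For all rewards and all value functions,*
$$(\mathcal Tv)_s=\max_a\min_{\theta\in\Theta_\alpha}p_{s,a}(\theta)^\top w_{s,a},\qquad(\mathcal T^{\rm R}v)_s=\max_{\mu\in\Delta^A}\min_{\theta\in\Theta_\alpha}\sum_a\mu_a\,p_{s,a}(\theta)^\top w_{s,a}.$$

*Moreover, suppose that $w_{s,a}\in[0,1]^S$ and $\varepsilon\in(0,1)$. Given posterior samples, one can solve (1) with expected suboptimality at most $\varepsilon$ in time polynomial in $S,A,d,1/\alpha$ and $1/\varepsilon$.*

Proposition 3.5 shows that $\mathcal T$ is exactly an SA-rectangular robust Bellman operator with value-independent sets, at every sample size. Likewise, $\mathcal T^{\rm R}$ is an S-rectangular robust Bellman operator in the sense of [17]. Each optimal set lies inside every closed convex credible region for the same row.

## 4 Lower Bounds

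We now show that the level in Theorem 3.4 can be improved by at most a constant factor.

**Theorem 4.1 (No Optimal Ambiguity Set).** *Let $4/K<\alpha<1/2$. There is a model with three states and two parameters in which some row has no optimal ambiguity set. Its negative log-posterior is $\sqrt{K/2}$-self-concordant, so the posterior is $K$-extendable.*

*In addition, whenever $1/(1+\sqrt\chi)<\alpha<1/2$, there is a planar density $e^{-V}$ with condition number $\chi$ for which VaR is not concave.*

A non-concave update might still be easy to optimize. The next theorem excludes this over the same range of levels.

**Theorem 4.2 (Hardness).** *Fix $K$ and $\alpha$ with $4/K<\alpha<1/2$. It is NP-hard, under Turing reductions, to find $\mu$ within $A^{-38}$ of the maximum in (1). This holds for three-state MDPs with rewards in $\{0,1\}$ and an explicitly given $\sqrt{K/2}$-self-concordant negative log-posterior.*

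The hard instances contain a single decision, so (1) is the percentile criterion itself at level $\alpha$. Thus the algorithm of Proposition 3.5 has no counterpart above $4/K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Letting $K$ grow shows that log-concavity alone does not give tractability at any positive level.

The table summarizes the bounds for $\alpha<1/2$.

| Posterior class | VaR is always concave | Concavity can fail | Update (1) is NP-hard |
|---|---|---|---|
| $K$-extendable | $\alpha\le 1/(80K)$ | $\alpha>4/K$ | $\alpha>4/K$ |
| $M$-self-concordant, $M\ge1$ | $\alpha\le1/(160M^2)$ | $\alpha>2/M^2$ | $\alpha>2/M^2$ |
| Condition number $\chi$ | $\alpha\le1/(160\sqrt\chi)$ | $\alpha>1/(1+\sqrt\chi)$ | not studied |

## 5 Conclusion and Future Work

Our upper and lower thresholds differ by a factor of at most 320, and we have not identified the exact constant. Our bound also does not improve as $M\to0$, although Gaussian posteriors allow every $\alpha<1/2$. Whether the threshold tends to $1/2$ uniformly in the dimension is left open. The hardness result concerns inverse-polynomial accuracy and does not exclude coarser approximations.

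In summary, the optimal ambiguity set that Lobo et al. obtain in the Gaussian limit has an exact finite-sample counterpart for all self-concordant posteriors, up to a level of order $1/M^2$. Beyond that order, the set can fail to exist and randomized updates become NP-hard.

## A Additional Theoretical Results

We use the following standard facts [14, 18, 19].

- **(F1)** Linear images and marginals of log-concave laws are log-concave. Every log-concave density is bounded by $Ce^{-c\|x\|}$ for some $C,c>0$.
- **(F2)** If $f$ is a log-concave density on $\mathbb R$ with CDF $F$, then $f\circ F^{-1}$ is concave. Hence $f(F^{-1}(u))\ge\min(u,1-u)\sup f$.
- **(F3)** If $Y$ has a log-concave density, then $1/e\le\Pr[Y>\mathbb EY]\le1-1/e$. If also $Y\ge0$, then $\mathbb EY^2\le2(\mathbb EY)^2$.

We repeatedly use $ab\ge a+b-1$ for $a,b\le1$. Throughout, $\omega(z)=z-1-\log z\ge0$ for $z>0$.

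**Lemma A.1 (Jacobian Factor).** *For $0<\lambda\le1/4$ and $z>0$, let*
$$B_\lambda(z)=(1+\lambda-\lambda z)\min(z,1+1/\lambda)^\lambda.$$
*Then $1-2\lambda\omega(z)\le B_\lambda(z)\le1$.*

*Proof.* For $z<1+1/\lambda$, we have $B_\lambda'(z)=-\lambda(1+\lambda)z^\lambda\omega'(z)$. For $z>1+1/\lambda$, we have $B_\lambda'(z)=-\lambda(1+1/\lambda)^\lambda$ and $\omega'(z)\ge1/(1+\lambda)$. In both cases $B_\lambda'(z)=-\lambda m(z)\omega'(z)$, where
$$0<m(z)\le(1+\lambda)(1+1/\lambda)^\lambda\le\tfrac54\,5^{1/4}<2.$$
Integrate from 1 to $z$, using $B_\lambda(1)=1$ and the fact that $\omega'(z)$ has the sign of $z-1$. ∎

**Lemma A.2 (Moments).** *If $Y$ has a log-concave density and mean zero, then $(\mathbb E|Y|)^2\ge0.465\,\mathbb EY^2$.*

*Proof.* Let $u=\Pr[Y>0]$. The positive and negative parts of $Y$ both have mean $\mathbb E|Y|/2$. Applying (F3) to $|Y|$ conditioned on each sign gives
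$$\mathbb EY^2\le\frac{(\mathbb E|Y|)^2}{2u(1-u)}.$$
By (F3) again, $2u(1-u)\ge2e^{-1}(1-e^{-1})>0.465$. ∎

**Lemma A.3 (Planar Estimate).** *Let $p(t,y)$ be a positive, $K$-extendable probability density on $\mathbb R^2$ in the Schwartz class. Suppose that*
$$\int y\,p(0,y)\,dy=0\qquad\text{and}\qquad\int y^2\,\partial_tp(0,y)\,dy\le0.$$
*Then the mass $\beta$ of the half-plane $\{t<0\}$ exceeds $1/(80K)$.*

*Proof.* We transport the section at $0$ to the section at $\tau>0$ and bound the cost. Reversing the transport then produces mass in $\{t<0\}$.

Let $f(t)=\int p(t,y)\,dy$, and let $Y$ have density $p(0,\cdot)/f(0)$. For functions $Z$ of $Y$, write $\widetilde{\mathbb E}Z=\mathbb E[Y^2Z]/\mathbb EY^2$. Fix $\tau>0$ and put
$$L=\log\frac{f(\tau)}{f(0)},\qquad b(\tau)=2-L.$$

*Step 1: Transport.* Let $T$ be the increasing $C^1$ map that matches quantiles of the two normalized sections. It satisfies
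$$p(\tau,T(y))\,T'(y)=e^Lp(0,y).$$
Choose $y_*$ so that $T(y_*)$ maximizes $p(\tau,\cdot)$. For $j\ge1$, define
$$T_j(y)=T(y_*)+\int_{y_*}^y\min(T'(u),j)\,du.$$
The point $T_j(y)$ lies between $T(y_*)$ and $T(y)$. Unimodality therefore gives
$$g_j(y):=\log\frac{p(\tau,T_j(y))}{p(\tau,T(y))}\ge0.$$
Let $h=(\tau,T_j(y)-y)$, let $D_j(y)=D_p((0,y),h)$, and define the cost
$$C_j=D_j+g_j+\omega(T_j')\ge0.$$
Since $\partial_h\log p(0,y)=D_j+g_j+L-\log T'$, we have
$$C_j=\partial_h\log p(0,y)+T_j'-1-L+\log_+(T'/j).\tag{2}$$

*Step 2: Bounding the cost.* The map $T_j$ is Lipschitz, so we may integrate by parts in $y$:
$$\begin{aligned}\int y^2\,\partial_hp(0,y)\,dy&\overset{(a)}\le-\int\big[2y(T_j-y)+y^2(T_j'-1)\big]p(0,y)\,dy\\&\overset{(b)}\le\int y^2(3-T_j')\,p(0,y)\,dy.\end{aligned}$$
Here (a) uses the hypothesis on $\partial_tp$. Step (b) uses $\mathbb E[YT_j(Y)]=\mathbb E[Y(T_j(Y)-T_j(0))]\ge0$. Combining this with (2) yields
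$$\widetilde{\mathbb E}C_j\le b(\tau)+\widetilde{\mathbb E}\log_+(T'/j).\tag{3}$$

Let $U$ be the quantile rank of $Y$, which is uniform on $(0,1)$. By (F2), $T'(Y)$ is at most a constant times $1/\min(U,1-U)$. Hence $\widetilde{\mathbb E}\log_+T'<\infty$ by Cauchy–Schwarz, and the last term of (3) vanishes as $j\to\infty$. Fatou's lemma gives $\widetilde{\mathbb E}\,\omega(T')\le b(\tau)$. In particular, $b(\tau)\ge0$ and $L\le2$.

The function $\omega(z)-9\log(z/5)$ is minimized at $z=10$, where it is positive. Thus $\log_+(z/5)\le\omega(z)/9$, and (3) gives
$$\widetilde{\mathbb E}C_5\le\tfrac{10}9\,b(\tau).\tag{4}$$

*Step 3: Reversing the transport.* Let $0<\lambda\le1/(2K)\le1/4$. The map $W(y)=(1+\lambda)y-\lambda T_5(y)$ is nondecreasing. With $R=R_p((0,y),h,\lambda)$ for $j=5$,
$$\begin{aligned}f(-\lambda\tau)&\ge\int p(-\lambda\tau,W)\,W'\,dy=f(0)\,\mathbb E\big[R\,e^{-\lambda g_5}e^{-\lambda L}(T')^\lambda W'\big]\\&\overset{(c)}\ge f(0)\,\mathbb E\big[R\,e^{-\lambda g_5}e^{-2\lambda}B_\lambda(T_5')\big]\\&\overset{(d)}\ge f(0)\,\mathbb E\big(1-K\lambda(1+C_5)\big)_+.\end{aligned}$$
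Step (c) uses $L\le2$ and $T'\ge T_5'$. For (d), all four factors lie in $[0,1]$. They are at least $1-K\lambda D_5$, $1-K\lambda g_5$, $1-K\lambda$ and $1-K\lambda\omega(T_5')$, respectively, by extendability, Lemma A.1 and $K\ge2$.

The integral $\int_0^{1/2}(1-u(1+C))_+\,du$ equals $(3-C)/8$ for $0\le C\le1$ and $1/(2+2C)$ for $C\ge1$. In both cases it is at least $1/(2(4/3+C))$. Integrating over $\lambda$ therefore gives
$$\beta\ge\frac{\tau f(0)}{2K}\,\mathbb E\frac1{4/3+C_5}\ge\frac{\tau f(0)}{2K}\cdot\frac{(\mathbb E|Y|)^2}{\mathbb E[Y^2(4/3+C_5)]}\ge\frac{\tau f(0)}{2K}\cdot\frac{0.465}{\frac43+\frac{10}9b(\tau)}.$$
The second inequality is Cauchy–Schwarz. The third uses Lemma A.2 and (4).

*Step 4: Integrating over $\tau$.* Put $\tau_0=2K\beta/(0.465f(0))$. The last display and $b\ge0$ show that $b(\tau)\ge\frac9{10}(\tau/\tau_0-\frac43)_+$ for every $\tau>0$. Consequently,
$$1-\beta=e^2f(0)\int_0^\infty e^{-b(\tau)}\,d\tau\le e^2f(0)\,\tau_0\Big(\frac43+\frac{10}9\Big)<78K\beta.$$
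Hence $\beta>1/(78K+1)>1/(80K)$. ∎

## B Proofs

### B.1 Proofs of Lemmas 2.1 and 2.2

The function $g(w)=\mathrm{VaR}_\alpha[\tilde p^\top w]$ is finite and positively homogeneous. If it is concave, then $g(w)=\min_{p\in\mathcal P}p^\top w$ for a unique compact convex set $\mathcal P$. This set lies in $\Delta^S$ because $g(w)\ge\min_iw_i$. By separation, it lies in every safe set.

Conversely, each set $\{p\in\Delta^S:p^\top w\ge g(w)\}$ has probability at least $1-\alpha$ and is therefore safe. An optimal set $\mathcal P$ lies in all these sets and is itself safe. Thus $g(w)=\min_{p\in\mathcal P}p^\top w$, which is concave. This proves Lemma 2.1.

For Lemma 2.2 we follow [1, Propositions 3.1–3.2]. The operator $\mathcal T^{\rm R}$ is monotone and satisfies $\mathcal T^{\rm R}(v+c\mathbf1)=\mathcal T^{\rm R}v+\gamma c\mathbf1$, so it is a $\gamma$-contraction. It dominates $\mathcal T$, which gives $v^{\rm R}\succeq\hat v$.

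Let $\pi$ be greedy for $v^{\rm R}$, and let $\mathcal T^\pi_{\tilde\theta}$ be its evaluation operator in the model $\tilde\theta$. A union bound gives $\mathcal T^\pi_{\tilde\theta}v^{\rm R}\succeq v^{\rm R}$ with probability at least $1-S\alpha$. Iterating this inequality proves the claim. ∎

### B.2 Proof of Proposition 3.2

Write $D=D_p(x,h)$ and $R=R_p(x,h,\lambda)$. If $\log p$ is differentiable at $x$ and $p(x-\lambda h)>0$, then
$$\log R=-D_p(x,-\lambda h)-\lambda D.\tag{5}$$

*Part 1.* Let $u=M(\nabla^2V(x)[h,h])^{1/2}$. The standard bounds for the 1-self-concordant function $M^2V$ [16] state the following:

- $M^2D\ge\omega(1+u)$.
- If $\lambda u<1$, then $x-\lambda h$ is in the domain and $M^2D_p(x,-\lambda h)\le\omega(1-\lambda u)$.

Write $D=M^{-2}\omega(1+u)+\xi$ with $\xi\ge0$, and put $B=B_\lambda(1+u)$. If $\lambda u<1$, then $\omega(1-\lambda u)+\lambda\omega(1+u)=-\log B$. So (5) gives
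$$R\ge B^{1/M^2}e^{-\lambda\xi}\ge B-\lambda\xi.$$
If $\lambda u\ge1$, then $B\le0$ and $R\ge B-\lambda\xi$ holds trivially. In either case, Lemma A.1 yields
$$R\ge1-2\lambda\omega(1+u)-\lambda\xi\ge1-2M^2\lambda D.$$

*Part 2.* We have $D_p(x,-\lambda h)\le\frac12\chi\lambda^2h^\top Hh\le\chi\lambda^2D$. By (5), $R\ge1-\lambda(1+\chi\lambda)D$. For $\lambda\le1/(4\sqrt\chi)$, we have $1+\chi\lambda\le2\sqrt\chi$.

*Part 3.* For products, $D_{pq}=D_p+D_q$ and $R_{pq}=R_pR_q\ge R_p+R_q-1$. Positive multiples change neither $D$ nor $R$. Affine maps preserve the relative positions of $x-\lambda h$, $x$ and $x+h$. ∎

### B.3 Proof of Theorem 3.3

By induction, it suffices to integrate out one real coordinate. Let $f(x)=\int p(x,y)\,dy$. By (F1) and dominated convergence, $f$ is log-concave and continuous.

Fix $x,h$ with $f(x),f(x+h)>0$, and fix $0<\lambda\le1/(2K)$. Write $p_t(y)=p(x+th,y)$ and $f_t=f(x+th)$. Multiplying $p_t(y)$ by the exponential of an affine function of $t$ changes none of the quantities $D$ and $R$. We may therefore assume $f_0=f_1=1$. We must show that
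$$f_{-\lambda}\ge1-K\lambda D_f(x,h).$$

On the open interval $J=\{p_0>0\}$, let $T$ be the increasing $C^1$ map that transports $p_0$ to $p_1$. Thus $p_1(T)T'=p_0$. Let $D(y)$ and $R(y)$ be the quantities of Definition 3.1 for $(t,y)\mapsto p_t(y)$, at the point $(0,y)$ with step $(1,T(y)-y)$. Expectations below are taken with respect to $p_0$.

*Forward cost.* For $\eta\in[0,1]$, put
$$U_\eta(y)=(1-\eta)y+\eta T(y),\qquad N_\eta=\frac{p_\eta(U_\eta)\,U_\eta'}{p_0}.$$
A change of variables gives $f_\eta\ge\mathbb EN_\eta$. The function $\log N_\eta$ is concave in $\eta$ and vanishes at $0$ and $1$, so $N_\eta\ge1$. Its right derivative at zero is $D+\omega(T')$. By Fatou's lemma,
$$D_f(x,h)=\lim_{\eta\downarrow0}\frac{f_\eta-1}\eta\ge\mathbb E[D+\omega(T')].\tag{6}$$
In particular, $\mathbb ET'<\infty$.

*Backward transport.* The map $W(y)=(1+\lambda)y-\lambda T(y)$ need not be monotone. Let $m\in J$ maximize $p_0$, and define
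$$W^*(y)=\max_{[m,y]}W\quad(y\ge m),\qquad W^*(y)=\min_{[y,m]}W\quad(y\le m).$$
This envelope is nondecreasing and locally Lipschitz. On $G=\{y\in J:W(y)=W^*(y)\}$, we have $W'=(W^*)'\ge0$ almost everywhere, and hence $T'\le1+1/\lambda$ there.

By the definition of $R$, we have $p_{-\lambda}(W)=R\,p_0\,(T')^\lambda$. Writing $B=B_\lambda(T')$, we obtain
$$f_{-\lambda}\ge\int_Jp_{-\lambda}(W^*)(W^*)'\,dy\ge\mathbb E[\mathbf1_GRB]\ge\mathbb E[\mathbf1_G(R+B-1)].\tag{7}$$

*The discarded set.* Let $(a,b)$ be a component of $J\setminus G$ to the right of $m$. On this interval, $W<W(a)$ and $p_0$ is nonincreasing. For $a<b'<b$, the second mean value theorem provides $\xi\in[a,b']$ with
$$\int_a^{b'}p_0W'\,dy=p_0(a)\,(W(\xi)-W(a))\le0.$$
The same argument applies to components left of $m$, where $W>W(b)$ and $p_0$ is nondecreasing. Since $p_0W'$ is integrable, summing over components gives $\mathbb E[\mathbf1_{J\setminus G}W']\le0$.

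The inequality $B\le(1+1/\lambda)^\lambda W'$ holds everywhere, with equality where $W'\le0$. Together with $R\le1$, it implies $\mathbb E[\mathbf1_{J\setminus G}(R+B-1)]\le0$. Therefore,
$$f_{-\lambda}\overset{(a)}\ge\mathbb E[R+B-1]\overset{(b)}\ge1-K\lambda\,\mathbb ED-2\lambda\,\mathbb E\,\omega(T')\overset{(c)}\ge1-K\lambda D_f(x,h).$$
Step (a) adds this nonpositive term to (7). Step (b) uses extendability and Lemma A.1. Step (c) uses $K\ge2$ and (6). ∎

### B.4 Proof of Theorem 3.4

Fix $x,x'\in\mathbb R^d$ and $\eta>0$. With independent standard normal variables $Z_1,Z_2$, set
$$X=x^\top\tilde\theta+\eta Z_1,\qquad Y=x'^\top\tilde\theta+\eta Z_2.$$
The joint density of $(X,Y,\tilde\theta)$ is $K$-extendable by Proposition 3.2. By Theorem 3.3, so is the density $p$ of $(X,Y)$. It is also positive and Schwartz, being the convolution of a Gaussian with a law that has all moments.

By the implicit function theorem, $q(u)=\mathrm{VaR}_\alpha[X+uY]$ is smooth. Differentiating the identity
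$$\int\!\!\int_{-\infty}^{q(u)-uy}p(t,y)\,dt\,dy=\alpha$$
once and twice at $u=0$ gives
$$\int(y-q'(0))\,p(q(0),y)\,dy=0,$$
$$q''(0)\int p(q(0),y)\,dy=-\int(y-q'(0))^2\,\partial_tp(q(0),y)\,dy.$$
If $q''(0)\ge0$, then Lemma A.3 applies after moving the origin to $(q(0),q'(0))$. It gives $\alpha>1/(80K)$, a contradiction. Hence $q''(0)<0$. The same reasoning applies to $(X+uY,Y)$ for every $u$, so $q$ is concave.

A log-concave law on $\mathbb R$, including a point mass, has a unique $\alpha$-quantile. So as $\eta\to0$, the function $q(u)$ converges pointwise to $\mathrm{VaR}_\alpha[(x+ux')^\top\tilde\theta]$. This limit is concave in $u$, and the line was arbitrary. ∎

### B.5 Proof of Proposition 3.5

By Theorem 3.4 and positive homogeneity, there is a compact convex set $\Theta_\alpha$ with
$$\mathrm{VaR}_\alpha[x^\top\tilde\theta]=\min_{\theta\in\Theta_\alpha}x^\top\theta\qquad\text{for all }x.$$
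The identity extends to affine functions of $\theta$. This proves part 2, and Lemma 2.1 gives part 1.

For the algorithm, let $Q_a=\tilde p_{s,a}^\top w_{s,a}\in[0,1]$ and $g(\mu)=\mathrm{VaR}_\alpha[\mu^\top Q]$. The function $g$ is concave and 1-Lipschitz in the $\ell_1$ norm on $\mathbb R^A$.

Suppose that $\mu\succeq0$ and $\|\mu\|_1\le2$. Then $\mu^\top Q$ is either constant or has a log-concave density on $[0,2]$. By (F2), its empirical $\alpha$-quantile has error at most $4\|\hat F-F\|_\infty/\alpha$, where $\hat F$ and $F$ are the empirical and true CDFs. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\alpha^{-2}\xi^{-2})$ samples estimate $g(\mu)$ with root-mean-square error at most $\xi$.

Set $r=\varepsilon/(4A)$ and $g_r(\mu)=\mathbb E\,g(\mu+rU)$, with $U$ uniform on $[0,1]^A$. Then $g_r$ is concave and $|g_r-g|\le\varepsilon/4$. Its $a$th partial derivative is the expected difference quotient of $g$ between $U_a=1$ and $U_a=0$. Estimating these quotients with $\xi=r\varepsilon/16$ gives stochastic gradients with second moment $O(A)$ and bias at most $\varepsilon/8$ per coordinate.

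The simplex has $\ell_1$ diameter 2. So after $N$ steps of projected stochastic gradient ascent, the averaged iterate has expected suboptimality $O(\sqrt{A/N})+\varepsilon/4$ for $g_r$. Taking $N=O(A/\varepsilon^2)$ gives expected suboptimality at most $\varepsilon$ for $g$. ∎

### B.6 Proof of Theorem 4.1

The $\mathrm{Beta}(1+c,2)$ law has CDF $(2+c)t^{1+c}-(1+c)t^{2+c}$ and mode $c/(1+c)$. The mass to the left of its mode is
$$\psi(c)=2\Big(\frac c{1+c}\Big)^{1+c}\le2c.\tag{8}$$

Take $c=2/K$, and let $\tilde t\sim\mathrm{Beta}(1+c,2)$ and $\tilde z\sim\mathrm{Beta}(2,2)$ be independent. Their density is proportional to $t^c(1-t)z(1-z)$, whose negative logarithm is $\sqrt{K/2}$-self-concordant. Let one row of the model be
$$\tilde p=(\tilde t/2,\ \tilde z/2,\ 1-\tilde t/2-\tilde z/2).$$

Let $f$ and $q$ be the density and $\alpha$-quantile of $\tilde t$. Since $\alpha>4/K\ge\psi(c)$, we have $f'(q)<0$. For small $\eta>0$, Taylor's theorem gives
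$$\Pr[\tilde t\pm\eta(\tilde z-\mathbb E\tilde z)\le q]=\alpha+\tfrac12\eta^2f'(q)\operatorname{Var}(\tilde z)+o(\eta^2)<\alpha.$$
Both perturbed variables therefore have VaR greater than $q$, while their average $\tilde t$ has VaR equal to $q$. All three have the form $\tilde p^\top w$. So VaR is not concave, and by Lemma 2.1 no optimal set exists.

For the second claim, take
$$V(t,z)=\tfrac\chi2\min(t,0)^2+\tfrac12\max(t,0)^2+\tfrac12z^2.$$
This function has condition number $\chi$, and the mass to the left of the mode of $\tilde t$ is $1/(1+\sqrt\chi)$. Again $f'(q)<0$, and the same expansion applies. ∎

### B.7 Proof of Theorem 4.2

We reduce from maximum clique. For a graph with vertices $1,\dots,n$ and edge set $E$, define
$$\Gamma(\mu)=2\sum_{\{i,j\}\in E}\mu_i\mu_j.$$
The Motzkin–Straus theorem [15] states that $\max_{\mu\in\Delta^n}\Gamma(\mu)=1-1/k$, where $k$ is the clique number. We assume that $n$ is large. All implied constants depend only on $\alpha$ and are uniform in the graph and in $\mu$.

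*The posterior.* The function $\psi$ in (8) is continuous, with $\psi(0+)=0$ and $\psi(1)=1/2$. Choose $c_*\in(0,1)$ with $\psi(c_*)=\alpha$. By (8), $c_*\ge\alpha/2>2/K$. The mode $t_*$ of $\mathrm{Beta}(1+c_*,2)$ is then also its $\alpha$-quantile.

Put $\eta=n^{-7}$, and let $c\in[2/K,1]$ be rational with $|c-c_*|\le\eta^2$. The parameter is $\theta=(t,(z_e^+,z_e^-)_{e\in E})$. Its density is proportional to
$$t^c(1-t)\prod_{e\in E}\big((1+\eta t)^2-(z_e^+)^2\big)\big((1-\eta t)^2-(z_e^-)^2\big)$$
on the polytope $\{0<t<1,\ |z_e^\pm|<1\pm\eta t\}$. This is a product of the affine functions defining the polytope, with exponents at least $2/K$. Its negative logarithm is therefore $\sqrt{K/2}$-self-concordant.

We can write $\tilde z_e^\pm=(1\pm\eta\tilde t)U_e^\pm$. The variables $U_e^\pm$ are independent of one another and of $\tilde t$. Each has density $\frac34(1-u^2)$ on $[-1,1]$, with mean 0 and variance $1/5$. The density $f$ of $\tilde t$ is proportional to
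$$t^c(1-t)(1-\eta^2t^2)^{3|E|}.$$
It differs from the $\mathrm{Beta}(1+c_*,2)$ density by $O(n^2\eta^2)$, both in $L^1$ and in $C^2$ on a fixed neighborhood of $t_*$.

Let $F$ and $q$ be the CDF and $\alpha$-quantile of $\tilde t$. It follows that $q=t_*+O(n^2\eta^2)$ and that $f(q)$ is bounded away from zero. Also, $f'=O(n^2\eta^2)$ within distance $O(n\eta^2)$ of $q$. Hence
$$F(y)=\alpha+f(q)(y-q)+O(n^4\eta^6)\qquad\text{when }|y-q|=O(n\eta^2).\tag{9}$$

*The MDP.* Define the linear function
$$Z(\mu)=\sum_{e=\{i<j\}\in E}\big[(\mu_i+\mu_j)\tilde z_e^-+(\mu_i-\mu_j)\tilde z_e^+\big].$$
On $\Delta^n$, it satisfies $|Z(\mu)|\le4n$. Use the three-state MDP of Example 2.3 with $A=n$ actions. Let action $a$ succeed with probability $(1+\tilde t+\eta^2Z(\mathbf e_a))/3\in[0,1]$, where $\mathbf e_a$ is the $a$th unit vector. With value zero at the absorbing states, the objective in (1) is $(1+x(\mu))/3$, where
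$$x(\mu)=\mathrm{VaR}_\alpha[\tilde t+\eta^2Z(\mu)].$$

*The expansion.* Let
$$P^-=\sum_e(\mu_i+\mu_j)U_e^-,\qquad P^+=\sum_e(\mu_i-\mu_j)U_e^+,$$
and put $P=P^++P^-$ and $Q=P^+-P^-$. Then $Z(\mu)=P+\eta\tilde tQ$. The variables $P,Q$ are centered, bounded by $2n$ in absolute value, and independent of $\tilde t$. Moreover,
$$\mathbb E[PQ]=\tfrac15\sum_e\big[(\mu_i-\mu_j)^2-(\mu_i+\mu_j)^2\big]=-\tfrac25\Gamma(\mu).$$
Write $x=x(\mu)$, so that $|x-q|\le4n\eta^2$. Conditioning on $(P,Q)$ gives $\alpha=\mathbb E\,F(Y)$, where
$$Y=\frac{x-\eta^2P}{1+\eta^3Q}=x-\eta^2P-\eta^3xQ+\eta^5PQ+O(n^2\eta^6).$$
Since $|Y-q|=O(n\eta^2)$, equation (9) yields $\mathbb EY=q+O(n^4\eta^6)$. Using $n^4\eta=n^{-3}$, we conclude that
$$x(\mu)=q+\tfrac25\eta^5\big(\Gamma(\mu)+O(n^{-3})\big).$$

*Recovering the clique number.* Suppose that $\mu$ is within $n^{-38}=\eta^5n^{-3}$ of the maximum in (1). Then
$$1-1/k-O(n^{-3})\le\Gamma(\mu)\le1-1/k.$$
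The numbers $1-1/j$ for $j\le n$ are at least $n^{-2}$ apart, so $\Gamma(\mu)$ determines $k$.

Finally, the reduction does not need to know $c_*$. Fix a rational $c_0\in[2/K,c_*]$. Try every multiple $c$ of $\eta^2$ in $[c_0,1]$, and keep the returned $\mu$ with the largest $\Gamma(\mu)$. There are polynomially many trials, all in the required class, and at least one has $|c-c_*|\le\eta^2$. ∎
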